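# Stochastic 0–1 programming under moment information is hard for the second level of the polynomial hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a 0–1 knapsack problem whose random weights lie in $\Omega\in\{\mathbb R^n,\mathbb R^n_+\}$ and are otherwise known only through their moments up to a fixed order $k$. Suppose that $\Omega=\mathbb R^n$ and $k\ge4$, or that $\Omega=\mathbb R_+^n$ and $k\ge2$. For some $\alpha>0$ and for interior moment vectors, we prove that it is $\Sigma_2^p$-complete to distinguish two situations. In the first, some 0–1 solution has profit at least $M$ and worst-case overflow probability at most $n^{-\alpha}$. In the second, every fractional solution with profit at least $n^{-\alpha}M$ overflows $n^{\alpha}$ times the capacity with worst-case probability at least $1-n^{-\alpha}$. For all smaller $k$ the same task takes polynomial time. For multiple-choice knapsacks with nonnegative weights that have a risk-free solution, we determine up to a constant factor the extra capacity that removes second-level hardness.

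*Keywords:* Stochastic integer programming; Moment problems; Chance constraints; Polynomial hierarchy.

## 1. Introduction

Let $\mathbf a$ be a random vector with values in $\Omega$, where $\Omega$ is $\mathbb R^n$ or $\mathbb R^n_+$. Fix $k$, let $J_k=\{\kappa\in\mathbb Z_+^n:\kappa_1+\dots+\kappa_n\le k\}$, and suppose that we know only the rational numbers $\sigma=(\mathbb E[\mathbf a^\kappa])_{\kappa\in J_k}$. A distribution on $\Omega$ with these moments is *valid*. For a polynomial $f$ of degree at most $k$, we write $\sigma(f)$ for its expectation. The *risk* of a decision $\mathbf x$ at capacity $b$ is
$$W(\mathbf x,b)=\sup_{F\text{ valid}}\mathbb P_F[\mathbf a'\mathbf x\ge b].$$
Wagner [17] introduced the problem $\mathscr{MP}$ of optimizing a linear function over $\{0,1\}^n$ subject to constraints $W_j(\mathbf x,b_j)\le p_j$. He reformulated it as an integer linear program for $k=1$, $\Omega=\mathbb R^n_+$, and as an integer second order cone program for $k=2$, $\Omega=\mathbb R^n$. We ask how far such reformulations can be extended, even approximately.

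We say that $\sigma$ has *margin* $\gamma>0$ if some valid distribution gives mass at least $\gamma$ to every point of $J_k$. By Eq. (1) below, having a positive margin is the same as being interior to the set of moment vectors.

Our main object is a very weak version of $\mathscr{MP}$ with one constraint, denoted by $\mathscr G$. An instance consists of moments $\sigma$, a rational margin $\gamma$ for them, profits $\mathbf c\in\{0,1\}^n$, positive integers $b$ and $M$, and an integer *gap* $t\ge3$. One of the following is promised, and we must decide which.

- **Yes:** some $\mathbf x\in\{0,1\}^n$ has $\mathbf c'\mathbf x\ge M$ and $W(\mathbf x,b)\le1/t$.
- **No:** every $\mathbf x\in[0,1]^n$ with $\mathbf c'\mathbf x\ge M/t$ has $W(\mathbf x,tb)\ge1-1/t$.

A promise problem belongs to a complexity class if some language in the class contains all Yes instances and no No instance. Recall that $\Sigma_2^p=\mathrm{NP}^{\mathrm{NP}}$. Unless the polynomial hierarchy collapses, a $\Sigma_2^p$-hard problem cannot be solved in polynomial time even if integer linear programs are solved for free.

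### 1.1. Literature review

For $k=2$ and $\Omega=\mathbb R^n$, the risk depends only on the mean and variance of $\mathbf a'\mathbf x$; see El Ghaoui et al. [6] and Popescu [12]. Zhang et al. [18] develop the resulting binary conic programs. Cheng et al. [5] give semidefinite relaxations of knapsack problems with support information.

For higher orders, Lemma 3.9 of [17] identifies $W$ with the best bound $U$ that uses only the moments of the scalar $\mathbf a'\mathbf x$. In general one has only $W\le U$. For example, take $k=4$, the moments of the uniform distribution on the unit circle, $\mathbf x=(1,1)$ and $b=2$. Then $W=0$, since $\sigma((1-\|\mathbf a\|_2^2)^2)=0$. But $U>0$, since the moments of $\mathbf a'\mathbf x$ are interior. The semidefinite hierarchy of [17] therefore concerns a conservative version of $\mathscr{MP}$.

The closest hardness result is due to Bertsimas and Popescu [1]. They show that finding tight probability bounds is NP-hard for $k\ge4$ on $\mathbb R^n$ and for $k\ge2$ on $\mathbb R^n_+$. Other NP-hardness results for ambiguous probabilities appear in [8,11] and the survey [10]. NP-hardness does not exclude methods that solve polynomially many integer programs, and $\mathscr{MP}$ is NP-hard without any uncertainty. Second-level hardness is known for bilevel knapsack problems [4], but we know of no such result for $\mathscr{MP}$.

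We borrow several tools. Splitting the wires of a circuit into random shares, so that a few observed wires reveal nothing, is the approach of Ishai et al. [9]. Broadbent and Grilo [3] use witness-independent local marginals to prove hardness of a quantum consistency problem. The relation between moments and randomly ordered bit strings is standard in the study of bounded indistinguishability [2]. Umans [16] creates approximation gaps at the second level by encoding the existentially quantified assignment. We do so using Sudan's list decoding algorithm [15].

### 1.2. Contributions

We determine the complexity of $\mathscr G$ for every fixed $k$.

| Support | Polynomial time | $\Sigma_2^p$-complete |
|---|---|---|
| $\mathbb R^n$ | $k\le3$ | $k\ge4$ |
| $\mathbb R^n_+$ | $k=1$ | $k\ge2$ |

Hardness holds with a gap $t\ge n^\alpha$ and an inverse polynomial margin. It thus survives dropping integrality while relaxing profit, capacity and risk all at once. The second row shows that merely combining the two lower order models of [17], nonnegative weights and known covariances, already gives second-level hardness.

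We then consider multiple-choice knapsacks with nonnegative weights that have a solution of risk zero. One call to an NP search oracle finds a solution of risk at most $p$ if the capacity is multiplied by $p^{-1/k}$. In the hard cases of the table, we show that this factor is optimal as $p\to0$, up to a constant depending on $k$, unless the polynomial hierarchy collapses.

The main obstacle is that the adversary must answer exponentially many decisions with distributions whose moments are all equal. These moments must also be computed without knowing any of the answers. Theorem 3.3 overcomes this by hiding an arbitrary NP support constraint in a moment vector.

*Outline:* Section 2 treats the polynomial cases, Section 3 proves completeness, and Section 4 treats risk-free solutions.

## 2. Lower order moment knowledge

We begin with two facts used throughout. Let $\delta_{\mathbf z}$ be the point mass at $\mathbf z$. For signed measures, write $\mu\equiv\nu$ if their moments of orders $0,\dots,k$ agree. With $z_0=k-\sum_i z_i$ and $\kappa_0=k-\sum_i\kappa_i$, put
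$$\Lambda_\kappa(\mathbf z)=\prod_{i=0}^n\binom{z_i}{\kappa_i},\qquad\kappa\in J_k.$$
This polynomial has degree $k$, equals one at $\kappa$, and vanishes on the rest of $J_k$. These polynomials thus form a Lagrange basis, and
$$\delta_{\mathbf z}\equiv\sum_{\kappa\in J_k}\Lambda_\kappa(\mathbf z)\,\delta_\kappa.\tag{1}$$
Each $\Lambda_\kappa$ is a product of $k$ affine factors. On the unit $\ell_1$ ball each factor is 1-Lipschitz and bounded by $k+1$. Hence
$$|\Lambda_\kappa(\mathbf z)-\Lambda_\kappa(\mathbf 0)|\le(k+1)^k\|\mathbf z\|_1\quad\text{if }\|\mathbf z\|_1\le1.\tag{2}$$

The second fact is Richter's theorem [13]. Given a nonnegative measure on $\Omega$ and $s$ integrable functions, some nonnegative measure with at most $s$ atoms in $\Omega$ gives these functions the same integrals.

**Lemma 2.1.** *If $\Omega=\mathbb R^n$, $k$ is odd and $\sigma$ has a positive margin, then discarding the moments of order $k$ does not change $W$.*

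**Proof.** Let $F$ match $\sigma$ up to order $k-1$. By Richter's theorem we may take $F$ finitely supported without changing $\mathbb P_F[\mathbf a'\mathbf x\ge b]$. For $0<\theta<1$, define $S(f)=\sigma(f)-(1-\theta)\mathbb E_F[f]$ on polynomials of degree at most $k$.

A nonnegative polynomial $f\ne0$ in this space has degree at most $k-1$, so
$$S(f)=\theta\sigma(f)\ge\theta\gamma\sum_{\kappa\in J_k}f(\kappa)>0.$$
Thus $S$ lies in the convex cone generated by point evaluations, since otherwise separation would give such an $f$ with $S(f)\le0$. If $G$ is a nonnegative measure representing $S$, then $(1-\theta)F+G$ is valid. Let $\theta\to0$. □

**Theorem 2.2.** *Problem $\mathscr G$ is solvable in polynomial time if $\Omega=\mathbb R^n_+$ and $k=1$, or if $\Omega=\mathbb R^n$ and $k\le3$.*

**Proof.** Let $P=\{\mathbf x\in[0,1]^n:\mathbf c'\mathbf x\ge M\}$. We may assume that $P$ is nonempty. Note that $\mathbf 0\notin P$.

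In the first case, $W(\mathbf x,b)=\min(1,\mathbb E[\mathbf a]'\mathbf x/b)$ [1,17]. The minimum of $\mathbb E[\mathbf a]'\mathbf x$ over $P$ is at most $b/t$ for Yes instances and at least $(t-1)b$ for No instances.

Now let $\Omega=\mathbb R^n$. If $k=1$, then $W=1$ on $P$ and the answer is No. By Lemma 2.1 it remains to treat $k=2$. The covariance matrix $\Gamma$ is positive definite. For $\mathbf x\neq\mathbf 0$, the inequality $W(\mathbf x,b)\le1/t$ is equivalent [6,17] to
$$\mathbb E[\mathbf a]'\mathbf x+\sqrt{(t-1)\,\mathbf x'\Gamma\mathbf x}\le b.$$
The minimum of the left side over $P$ is at most $b$ for Yes instances and exceeds $tb\ge b+2$ for No instances. The left side is convex, so the ellipsoid method [7] separates the two cases. □

## 3. Higher order moment knowledge

The following holds for the rest of the paper.

**Assumption 3.1.** Either $\Omega=\mathbb R^n$ and $k\ge4$, or $\Omega=\mathbb R^n_+$ and $k\ge2$.

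### 3.1. Short certificates of high risk

**Lemma 3.2.** *Given $\sigma$ with margin $\gamma$, and rational $\mathbf x\in[0,1]^n$, $b$ and $p,\eta\in(0,1)$, the problem of distinguishing $W(\mathbf x,b)\ge p+\eta$ from $W(\mathbf x,b)\le p$ is in NP.*

**Proof.** By Lemma 2.1, we may assume that $k$ is even if $\Omega=\mathbb R^n$. Let $H=\{\mathbf a:\mathbf a'\mathbf x\ge b\}$. The certificate is a valid distribution with rational atoms and weights that gives $H$ mass greater than $p$. We show that one of polynomial size exists when $W\ge p+\eta$.

Take a valid distribution giving $H$ mass at least $p+3\eta/4$. Mix into it, with weight $\eta/4$, a distribution that witnesses the margin. The result gives $H$ mass at least $p+\eta/2$ and has the form
$$G+\gamma_1\sum_{\kappa\in J_k}\delta_\kappa,\qquad G\ge0,\quad\gamma_1=\gamma\eta/4.$$
By Richter's theorem we may assume that $G$ has at most $|J_k|+1$ atoms. An atom $\mathbf z$ of weight $\omega$ satisfies $\omega\|\mathbf z\|_\infty^k\le A$, where $A=1+\sum_i\sigma(a_i^k)$.

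Fix $T\ge1$. Replace each atom with $\|\mathbf z\|_\infty>T$ by the atom $T\mathbf z/\|\mathbf z\|_\infty$ of weight $\omega\|\mathbf z\|_\infty^k/T^k$. The moments of order $k$ do not change. Both before and after the replacement, this atom contributes at most $A/T$ in absolute value to each lower moment and to the mass of $H$.

Next, round all coordinates and weights up to multiples of $2^{-s}$. No atom leaves $\Omega$ or $H$ in this step. With $\log T$ and $s$ polynomial in the input size, the resulting measure $G_1$ satisfies
$$G_1(H)\ge G(H)-\eta/8,\qquad\Big|\int\Lambda_\kappa\,d(G-G_1)\Big|\le\gamma_1\quad(\kappa\in J_k).$$
Add to $G_1$ an atom at each $\kappa\in J_k$, with the rational weight
$$\sigma(\Lambda_\kappa)-\int\Lambda_\kappa\,dG_1=\gamma_1+\int\Lambda_\kappa\,d(G-G_1)\ge0.$$
The result is valid. It gives $H$ mass at least $p+\eta/2-\gamma_1|J_k|-\eta/8$, which exceeds $p$ because $\gamma|J_k|\le1$. □

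### 3.2. Hiding a support constraint in the moments

A nondeterministic circuit *defines* the set of inputs that it accepts for some value of its auxiliary inputs.

**Theorem 3.3.** *Suppose that we are given $L\ge1$ in unary, a nondeterministic Boolean circuit defining $V\subseteq\{0,\dots,L\}^d$, and the rational moments up to order $k$ of a distribution $\nu$ on $V$. In polynomial time we can compute a system $\mathcal E$ of linear equations in $(\mathbf v,\mathbf y)\in\mathbb R^d\times\mathbb R^N$, with all data in $\{0,\pm1\}$, and a moment vector $\tau$ of order $k$, such that:*

*(a) Every solution of $\mathcal E$ with binary $\mathbf y$ has $\mathbf v\in V$.*

*(b) Every distribution $\mu\equiv\nu$ on $V$ is the $\mathbf v$-marginal of a distribution with moments $\tau$ that is supported on such solutions.*

**Proof.** The construction has three steps.

*Unary encoding.* Introduce bits $\beta_{il}$ and the equations $v_i=\sum_{l=1}^L\beta_{il}$. These are the only equations that involve $\mathbf v$.

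*Shares.* Build a nondeterministic circuit of NAND gates that accepts $\beta$ exactly when $\mathbf v\in V$. Give each wire a variable $g$. Acceptance is then the solvability over $\mathbb F_2$ of *circuit equations* of the forms
$$g+\beta_{il}=0,\qquad g+g_1g_2+1=0,\qquad g+1=0.$$
Replace each wire variable by a sum of $2k+1$ new bits, called its *shares*, and expand. Each circuit equation becomes $\sum_{j\in T}m_j=0$. Here each term $m_j$ is the constant one, a bit of $\beta$, a share, or a product of two shares. Moreover $k<|T|\le(2k+2)^2$.

*Local conditions.* For each circuit equation, introduce a bit $e_{jj'}$ for every edge of the complete graph on $T$, and require
$$m_j=\sum_{j'\ne j}e_{jj'}\pmod2,\qquad j\in T.\tag{3}$$
The *view* of $j$ is the set of bits occurring in its condition (3). Its size is bounded in terms of $k$. For each assignment to the view that satisfies the condition, introduce a *selector* bit. Add linear equations stating that the selectors of the view sum to one, and that each bit of the view equals the sum of the selectors that set it to one.

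Finally, give every bit $y$ a complement $\bar y$, with the equation $y+\bar y=1$. Let $\mathbf y$ list all the bits, and let $\mathcal E$ consist of all the real linear equations above.

A solution with binary $\mathbf y$ satisfies (3). Summing (3) over $j\in T$ gives the circuit equation, because each edge occurs twice. This proves (a).

For (b), sample as follows.

1. Draw $\mathbf v$ from $\mu$.
2. Independently for each $i$, place $v_i$ ones in row $i$ of $\beta$ uniformly at random.
3. Choose wire values that satisfy the circuit equations. Independently for each wire, draw its shares uniformly subject to their sum.
4. Independently for each circuit equation, draw its edge bits uniformly among the solutions of (3).

The last step is possible because, on a connected graph, any prescribed degree parities with even sum are attained by some edge set. The selectors and complements are now determined.

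Each coordinate of $\mathbf y$ is a function of one view, and $\mathbf v$ is linear in $\mathbf y$. It therefore suffices to compute the joint law of any $k$ views from the moments of $\nu$ alone. These views contain at most $k$ bits of $\beta$ and at most $2k$ shares.

First, a product of distinct bits of $\beta$, with $s_i$ of them in row $i$, has expectation
$$\mathbb E_\mu\Big[\prod_i\binom{v_i}{s_i}\Big/\binom{L}{s_i}\Big].$$
If $\sum_is_i\le k$, this is determined by the moments of $\nu$. Inclusion–exclusion then gives the joint law of any $k$ bits of $\beta$.

Second, given $\beta$, any $2k$ shares are independent and uniform.

Third, condition on $\beta$ and all shares. Fix a circuit equation, and let $T_0\subseteq T$ index the chosen views that belong to it. Then $T_0\ne T$. Consider any assignment to the edges meeting $T_0$ that satisfies (3) on $T_0$. It extends to a solution on $T$, because the remaining parities have even sum and the graph on $T\setminus T_0$ is nonempty and connected. Restriction is thus a surjective affine map between the two solution sets. So the edges meeting $T_0$ are uniform among the solutions of (3) on $T_0$. This law depends only on the bits of $\beta$ and the shares in the chosen views.

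The joint law of the $k$ views is therefore independent of $\mu$ and of the chosen wire values. It can be computed by enumerating a bounded number of bits. This gives $\tau$ in polynomial time. □

We take $\mathbf a=(\mathbf v,\mathbf y)$ and $n=d+N$. Let $\Phi(\mathbf a)$ be the sum of the squared residuals of $\mathcal E$, plus
$$\sum_{j=1}^Ny_j^2(1-y_j)^2\ \ \text{if }\Omega=\mathbb R^n,\qquad\sum_{\text{pairs }\{y,\bar y\}}y\bar y\ \ \text{if }\Omega=\mathbb R^n_+.$$
Then $\Phi\ge0$ on $\Omega$. By Assumption 3.1 its degree is at most $k$, and by (b) we have $\tau(\Phi)=0$.

**Lemma 3.4.** *Let $\mathbf a\in\Omega$. If $\Phi(\mathbf a)=0$, then $\mathbf y$ is binary and $\mathbf v\in V$. If $\Phi(\mathbf a)\le(6N)^{-4}$, then $\mathbf v$ is within $\ell_1$ distance $1/2$ of $V$.*

**Proof.** The first claim follows from the definition of $\Phi$ and Theorem 3.3(a). For the second, put $\zeta=1/(6N)$. Every residual has absolute value at most $\zeta$. For either choice of $\Omega$, every $y_j$ is within $2\zeta$ of a bit $\hat y_j$.

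At $\hat{\mathbf y}$, each equation not involving $\mathbf v$ has an integer residual of absolute value at most $\zeta+2N\zeta<1$, so it holds. Hence $\hat v_i=\sum_l\hat\beta_{il}$ defines a point of $V$. Since $dL\le N$, we have $\|\mathbf v-\hat{\mathbf v}\|_1\le d(1+2L)\zeta\le1/2$. □

### 3.3. Encoding the first quantifier

Let $\varphi(\mathbf z,\tilde{\mathbf z})$ be a Boolean formula, where $\mathbf z\in\{0,1\}^\ell$. Call $\mathbf z$ *refuted* if $\varphi(\mathbf z,\tilde{\mathbf z})$ is true for some $\tilde{\mathbf z}$. Deciding whether an unrefuted $\mathbf z$ exists is $\Sigma_2^p$-complete [14].

Given positive integers $r,M$ and a prime $q\ge M$, let $I=\{1,\dots,M\}\times\mathbb F_q$ be a set of *items*. Let $f_{\mathbf z}$ be the polynomial over $\mathbb F_q$ of degree less than $\ell$ with coefficient vector $\mathbf z$. Its graph is
$$G_{\mathbf z}=\{(i,f_{\mathbf z}(i)):1\le i\le M\}\subseteq I.$$
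Call a set $u\subseteq I$ *admissible* if $|u|\le r^2$ and every $\mathbf z$ with $|u\cap G_{\mathbf z}|>\ell r$ is refuted. We write $\mathbf 1_u$ for the indicator vector of $u$.

**Lemma 3.5.** *Admissibility can be verified in nondeterministic time polynomial in $|\varphi|$, $r$ and $q$.*

**Proof.** We follow Sudan [15]. If $|u|\le r^2$, linear algebra gives a nonzero $Q(X,Y)$, of degree at most $r$ in each variable, that vanishes on $u$. The polynomial $Q(X,f_{\mathbf z}(X))$ has degree at most $\ell r$. If $|u\cap G_{\mathbf z}|>\ell r$, it is therefore zero, and $Y-f_{\mathbf z}(X)$ divides $Q$.

Factoring $Q$ takes deterministic time polynomial in $r$ and $q$. It lists all such $\mathbf z$, and there are at most $r$ of them. Guess a refutation for each. □

### 3.4. Completeness of $\mathscr G$

**Theorem 3.6.** *Under Assumption 3.1, $\mathscr G$ is $\Sigma_2^p$-complete. There is $\alpha=\alpha(k)>0$ such that it remains so when $t\ge n^\alpha$ and $\gamma\ge n^{-1/\alpha}$.*

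**Proof.** For membership, guess a binary $\mathbf x$ with $\mathbf c'\mathbf x\ge M$. Accept if no certificate from Lemma 3.2 exists for $p=1/t$ and $\eta=1/3$.

For hardness, take a formula $\varphi$ and any integer $t\ge\max(3,|\varphi|)$.

*Parameters.* Put
$$\lambda=\frac1{512t^3},\quad r=\frac{2\ell t}{\lambda},\quad b=2\ell r,\quad M=2tr^2,\quad B=128t^3b,\quad\varepsilon=\frac1{16k^2t}.$$
Note that $\lambda r^2=tb$. Choose a prime $q$ with $16tM\le q\le32tM$, and define $I$ as in Section 3.3. Let $J$ denote the set $J_k$ in dimension $|I|$, and put $R=(k+1)^k|J||I|B/\varepsilon$.

For $h\in\mathbb F_q^3$, let
$$S_h=\{(i,j)\in I:h_0+h_1i+h_2j=0\}.$$
If $h$ is uniform, the events that different items lie in $S_h$ are pairwise independent, and each has probability $1/q$.

*The support.* Let $V$ consist of the vectors $\mathbf v=(\mathbf w,\mathbf g)$ of the following form. The vector $\mathbf g$ is a unit vector $\mathbf e_h$, with coordinates indexed by $\mathbb F_q^3$. The vector $\mathbf w\in\mathbb Z_+^I$ satisfies one of:

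1. $\mathbf w\in RJ$;
2. $\mathbf w=\mathbf 1_u$ for an admissible $u$;
3. $\mathbf w=B\mathbf 1_{S_h}$.

All entries are at most $L=kR$. By Lemma 3.5, a nondeterministic circuit defining $V$ can be built in time polynomial in $t$.

*The moments.* For $\|\mathbf w\|_1\le B|I|$, define
$$\nu_{\mathbf w}=(1-\varepsilon)\delta_{\mathbf w}+\sum_{\kappa\in J}\Big[\frac{\varepsilon}{|J|}-(1-\varepsilon)\big(\Lambda_\kappa(\mathbf w/R)-\Lambda_\kappa(\mathbf 0)\big)\Big]\delta_{R\kappa}.$$
By (2) and the choice of $R$, the weights are nonnegative. By (1), $\nu_{\mathbf w}\equiv\nu_{\mathbf 0}$, so each $\nu_{\mathbf w}$ is a probability distribution.

Let $\nu$ be the law of $(\mathbf w,\mathbf e_h)$, where $\mathbf w$ has law $\nu_{\mathbf 0}$ and $h$ is independent and uniform. Apply Theorem 3.3 to $V$ and $\nu$, obtaining $\mathcal E$, $\tau$ and $\Phi$. Put
$$K=(6N)^4\big((k+1)^2|\mathcal E|+k^4\big)+8k^2,\qquad\theta=\frac1{2tK}.$$
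Let $\sigma$ be $(1-\theta)\tau$ plus $\theta$ times the moment vector of the uniform distribution on $J_k\subset\mathbb R^n_+$. It has margin $\gamma=\theta/|J_k|$. Let $\mathbf c$ be one on the coordinates of $\mathbf w$ and zero elsewhere.

The construction takes time polynomial in $t$. Both $n$ and $1/\gamma$ are bounded by fixed powers of $t$, and $n\ge t$. This gives $\alpha$.

*Suppose that $\mathbf z$ is unrefuted.* Let $\mathbf x$ select the items of $G_{\mathbf z}$ and nothing else, so $\mathbf c'\mathbf x=M$. Let $\chi(\mathbf g)$ be the sum of $g_h$ over those $h$ for which $S_h$ meets $G_{\mathbf z}$. Consider
$$\Psi(\mathbf a)=(6N)^4\Phi(\mathbf a)+\frac{4(\mathbf 1'\mathbf w)^2}{R^2}+4\chi(\mathbf g)^2.$$
This polynomial has degree at most $k$ and is nonnegative on $\Omega$.

Suppose that $\mathbf a\in\Omega$ and $\Psi(\mathbf a)<1$. By Lemma 3.4, $(\mathbf w,\mathbf g)$ is within $\ell_1$ distance $1/2$ of some $(\hat{\mathbf w},\mathbf e_h)\in V$. We bound the load that $\hat{\mathbf w}$ puts on $G_{\mathbf z}$.

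- In case 1, the inequality $|\mathbf 1'\mathbf w|<R/2$ forces $\hat{\mathbf w}=\mathbf 0$.
- In case 2, the load is at most $\ell r$, because $\mathbf z$ is unrefuted.
- In case 3, the inequality $|\chi(\mathbf g)|<1/2$ forces $\chi(\mathbf e_h)=0$, so the load is zero.

Thus $\mathbf a'\mathbf x\le\ell r+1/2<b$. It follows that $\Psi\ge1$ wherever $\mathbf a\in\Omega$ and $\mathbf a'\mathbf x\ge b$, so $W(\mathbf x,b)\le\sigma(\Psi)$. Now
$$\tau(\Psi)\le4\varepsilon k^2+\frac{4M}{q}\le\frac1{2t},$$
and $\Psi\le K$ on $J_k$. Hence $W(\mathbf x,b)\le1/(2t)+\theta K=1/t$, and we have a Yes instance.

*Suppose that every $\mathbf z$ is refuted.* Then every set of at most $r^2$ items is admissible. Let $\mathbf x\in[0,1]^n$ satisfy $\mathbf c'\mathbf x\ge M/t$, and let $\mathbf x_I$ be its restriction to the items. Call an item *heavy* if its coordinate is at least $\lambda$. We choose vectors $\mathbf w_h$, of type 2 or 3, such that for uniform $h$
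$$\mathbb P[\mathbf w_h'\mathbf x_I\ge tb]\ge1-\frac1{2t}.\tag{4}$$

If there are at least $r^2$ heavy items, let $u$ consist of $r^2$ of them and put $\mathbf w_h=\mathbf 1_u$ for all $h$. The load is at least $\lambda r^2=tb$.

Otherwise, the coordinates of the non-heavy items sum to at least $M/t-r^2=M/(2t)$. Let $\xi$ be their sum over $S_h$. By pairwise independence,
$$\mathbb E[\xi]\ge\frac{M}{2tq}\ge\frac1{64t^2},\qquad\operatorname{Var}\xi\le\lambda\,\mathbb E[\xi].$$
Chebyshev's inequality gives
$$\mathbb P\Big[\xi<\frac1{128t^2}\Big]\le\frac{4\lambda}{\mathbb E[\xi]}\le\frac1{2t}.$$
So $\mathbf w_h=B\mathbf 1_{S_h}$ satisfies (4).

Now draw $h$ uniformly, and then draw $\mathbf w$ from $\nu_{\mathbf w_h}$. The law $\mu$ of $(\mathbf w,\mathbf e_h)$ is supported on $V$. Also $\mu\equiv\nu$, because $\nu_{\mathbf w_h}\equiv\nu_{\mathbf 0}$ for every $h$. Lift $\mu$ by Theorem 3.3(b), and mix in the uniform distribution on $J_k$ with weight $\theta$. The result is valid and is supported on $\mathbb R^n_+$, where $\mathbf a'\mathbf x\ge\mathbf w'\mathbf x_I$. Since $\theta,\varepsilon\le1/(4t)$,
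$$W(\mathbf x,tb)\ge(1-\theta)(1-\varepsilon)\Big(1-\frac1{2t}\Big)\ge1-\frac1t.$$
We have a No instance. □

**Corollary 3.7.** *Let Assumption 3.1 hold.*

*(a) For each fixed $p\in(0,1)$, both $\mathscr{MP}$ and its continuous relaxation are $\Sigma_2^p$-hard, even with one constraint and interior moments. Neither has an equivalent mixed-integer linear program computable in polynomial time, unless $\Sigma_2^p=\mathrm{NP}$.*

*(b) Unless $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$, no polynomial-time algorithm with an NP oracle finds, on every Yes instance with $t\ge n^\alpha$, a rational $\mathbf x\in[0,1]^n$ with $\mathbf c'\mathbf x\ge M/t$ and $W(\mathbf x,tb)\le1-2/t$.*

**Proof.** For (a), choose $t$ in the reduction so that $1/t\le p<1-1/t$. Profit $M$ is then attainable exactly on the Yes instances, with or without integrality. Feasibility of mixed-integer linear programs is in NP.

For (b), run the algorithm within its time bound, and reject unless it returns $\mathbf x\in[0,1]^n$ with $\mathbf c'\mathbf x\ge M/t$. By Lemma 3.2, one more oracle call separates $W(\mathbf x,tb)\le1-2/t$ from $W(\mathbf x,tb)\ge1-1/t$. This decides $\mathscr G$. □

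**Remark 3.8.** For $\Omega=\mathbb R^n$, the polynomial $\Psi$ is a quadratic plus univariate quartics. Hardness therefore persists if only the means, the covariances and the third and fourth moments of the individual weights are prescribed.

**Remark 3.9.** For $\Omega=\mathbb R^n_+$, the gap cannot be raised to $t\ge n$ unless $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$. We may assume $M\le n$. A Yes instance then has a single profitable item of risk at most $1/t$, while in a No instance every profitable item has risk at least $1-1/t$. So $n$ applications of Lemma 3.2 decide the instance.

## 4. Risk-free solutions

The good solution in Theorem 3.6 may carry a very large load with small probability. We now ask what changes if it never overflows. The moments in this section need not have a margin.

Fix an integer $\Delta\ge1$ and $p\in(0,1)$. An instance of $\mathscr R(\Delta,p)$ consists of a positive integer $b$, disjoint classes of items, and a feasible moment vector whose valid distributions are all supported on $\mathbb R^n_+$. Let $X$ be the set of 0–1 vectors that select one item from each class and nothing else. We must distinguish the following cases.

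- **Yes:** some $\mathbf x\in X$ has $W(\mathbf x,b)=0$.
- **No:** every $\mathbf x\in X$ has $W(\mathbf x,\Delta b)>p$.

**Theorem 4.1.** *Under Assumption 3.1, there is $c_k>0$, depending only on $k$, such that $\mathscr R(\Delta,p)$ is $\Sigma_2^p$-hard if $p<c_k\Delta^{-k}$. It is in NP if $p\ge\Delta^{-k}$.*

**Proof.** A Yes instance has an $\mathbf x\in X$ with $\sigma((\mathbf a'\mathbf x)^k)\le b^k$. By Markov's inequality, any such $\mathbf x$ has $W(\mathbf x,\Delta b)\le\Delta^{-k}$. This proves the second claim.

For the first, take $\varphi$ and use Section 3.3 with
$$r=2k^2\Delta\ell,\qquad R=\ell r,\qquad b=2k^2R,\qquad M=\Delta b=r^2,$$
and a prime $q\in[M,2M]$. The classes are the sets $\{i\}\times\mathbb F_q$. Below, $C$ denotes constants that depend only on $k$.

Define a random vector supported on class $i$ as follows. Choose $\vartheta$ uniformly from $\{1,\dots,k+1\}/(k+2)$. Independently for each item of the class, take the value zero with probability $1-\vartheta$, and each of $R,2R,\dots,kR$ with probability $\vartheta/k$. Call its law $\pi_i$. Put $\pi=M^{-1}\sum_i\pi_i$, and let $\nu$ be the $k$-fold convolution of $\pi$. The moments of $\nu$ up to order $k$ are computable in polynomial time.

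Let $V$ consist of the support of $\nu$ and the vectors $\mathbf 1_u$ with $u$ admissible. Membership in the support is certified by the $k$ summands. Apply Theorem 3.3 with $L=k^2R$, and take $\sigma=\tau$. By Lemma 3.4, under every valid distribution $\mathbf v\in V$ and $\mathbf y$ is binary, almost surely.

If $\mathbf z$ is unrefuted, every point of $V$ puts load at most $\max(k^2R,\ell r)<b$ on $G_{\mathbf z}$. So we have a Yes instance.

Suppose that every $\mathbf z$ is refuted, and let $\mathbf x\in X$ select the set $u$. Then $u$ is admissible. We claim that some signed measure $\rho$ satisfies
$$\rho\equiv\delta_{\mathbf 1_u},\qquad|\rho|\le c_k^{-1}\Delta^k\,\nu.\tag{5}$$
Given (5), the measure $\mu=\nu+c_k\Delta^{-k}(\delta_{\mathbf 1_u}-\rho)$ is a distribution on $V$ with $\mu\equiv\nu$. It gives mass at least $c_k\Delta^{-k}$ to $\mathbf 1_u$, where the load is $M=\Delta b$. By Theorem 3.3(b), we have a No instance.

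It remains to prove (5). Let $f$ be a polynomial of degree at most $k$. Let $E_1,\dots,E_k$ be the unit vectors of independent uniform items of $u$, and put
$$\psi(\mathbf s)=\mathbb E\Big[f\Big(R\sum_{j=1}^ks_jE_j\Big)\Big],\qquad\mathbf s\in\mathbb R^k.$$
By independence,
$$\partial_1\cdots\partial_l\psi(\mathbf 0)=(R/M)^l\,D^lf(\mathbf 0)[\mathbf 1_u,\dots,\mathbf 1_u].$$
Taylor's formula therefore gives
$$f(\mathbf 1_u)=\sum_{l=0}^k\frac{(M/R)^l}{l!}\,\partial_1\cdots\partial_l\psi(\mathbf 0).$$
By (1), each of these derivatives is a fixed linear combination of the values of $\psi$ on $\{0,\dots,k\}^k$. Since $M/R=2k^2\Delta$, we obtain
$$\delta_{\mathbf 1_u}\equiv\sum_{\mathbf s\in\{0,\dots,k\}^k}A_{\mathbf s}\,\omega_{s_1}*\cdots*\omega_{s_k},\qquad\omega_s=\frac1M\sum_{j\in u}\delta_{sR\mathbf e_j},\qquad|A_{\mathbf s}|\le C\Delta^k.\tag{6}$$

Next fix an item $j$ in class $i$ and $s\in\{0,\dots,k\}$. In the experiment defining $\pi_i$, condition on the value of $\vartheta$ and on item $j$ having the value $sR$. Each such event has probability at least $1/(k(k+1)(k+2))$. The conditional expectation of $f$ is a polynomial in $\vartheta$ of degree at most $k$, and its value at $\vartheta=0$ is $f(sR\mathbf e_j)$. Extrapolating from the $k+1$ values of $\vartheta$ gives a signed measure $\rho_{j,s}\equiv\delta_{sR\mathbf e_j}$ with $|\rho_{j,s}|\le C\pi_i$.

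Since $u$ has one item in each class, the measure $\tilde\omega_s=M^{-1}\sum_{j\in u}\rho_{j,s}$ satisfies $\tilde\omega_s\equiv\omega_s$ and $|\tilde\omega_s|\le C\pi$. Convolution respects both $\equiv$ and domination. Replacing each $\omega_s$ by $\tilde\omega_s$ in (6) proves (5). □
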